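\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{cor}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}

\newcommand{\DC}{\mathbf{DC}}
\newcommand{\EC}{\mathbf{EC}}
\newcommand{\DR}{\mathbf{DR}}
\newcommand{\PO}{\mathbf{PO}}
\newcommand{\EQ}{\mathbf{EQ}}
\newcommand{\PP}{\mathbf{PP}}
\newcommand{\PE}{\mathbf{PE}}
\newcommand{\TPP}{\mathbf{TPP}}
\newcommand{\NTPP}{\mathbf{NTPP}}
\newcommand{\Ua}{\mathcal{U}_{138}}
\newcommand{\Ub}{\mathcal{U}_{94}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\Da}{\mathcal{D}_{64}}
\newcommand{\Db}{\mathcal{D}_{41}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\nO}{\overline{O}}
\newcommand{\nC}{\overline{C}}
\newcommand{\nN}{\overline{N}}
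\newcommand{\nP}{\overline{P}}

\begin{document}

\begin{frontmatter}

\title{On the Uniqueness of Prime Subnetworks of Topological Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A prime subnetwork of a qualitative constraint network is an equivalent subset from which no further constraint can be dropped. Li, Long, Liu, Duckham and Both proved that an RCC5 or RCC8 network over a distributive subalgebra has a unique prime subnetwork, computable in cubic time, provided that it is \emph{all-different}, i.e., forces no two variables to be equal. The maximal distributive subalgebras of RCC8 have 64 and 41 relations.

In this paper we determine how far this theorem extends. We exhibit two non-distributive subalgebras $\Ua$ and $\Ub$, with 138 and 94 relations, and prove that a subclass of RCC5 or RCC8 containing the basic relations guarantees unique prime subnetworks for all-different networks if and only if it lies in one of them. For all-different networks over $\Ua$ or over any distributive subalgebra, we compute the prime subnetwork and the minimal network in the time of Boolean matrix multiplication, and we show that finding the prime subnetwork is as hard as that problem. Over the remaining subalgebras of $\Ub$, the prime subnetwork of an all-different network with $n$ variables can be found in $O(n^{3.251})$ time, and finding it is at least as hard as detecting a 4-clique.
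\end{abstract}

\end{frontmatter}

\section{Introduction}

The calculi RCC5 and RCC8 \cite{RCC92} describe spatial regions by their part-whole and topological relations. Knowledge is given as a network of constraints $(xRy)$, where $R$ lists the basic relations that may hold between $x$ and $y$. Typically many of these constraints are \emph{redundant}: they follow from the others. Deleting redundant constraints one at a time ends in a \emph{prime subnetwork}. In general the outcome depends on the order of deletion, since two constraints may each be redundant only in the presence of the other.

Li et al.\ \cite{Li15} found a setting in which this cannot happen. Call a network \emph{all-different} if it forces no two variables to be equal, and call a subalgebra \emph{distributive} if weak composition distributes over its nonempty intersections. Their main theorem says that an all-different network over a distributive subalgebra of RCC5 or RCC8 has exactly one prime subnetwork, and they compute it in $O(n^3)$ time. In RCC8 this covers two maximal classes, $\Da$ and $\Db$, with 64 and 41 relations. They also showed by an example that uniqueness can fail over a tractable subclass, and gave an $O(n^5)$ procedure for finding some prime subnetwork over tractable subclasses containing the basic relations.

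We show that distributivity is not necessary, and we find the exact boundary. There are subalgebras $\Ua\supset\Da$ and $\Ub\supset\Db$, with 138 and 94 relations, over which every all-different network has a unique prime subnetwork. The first contains \emph{every} relation that allows partial overlap. Conversely, if a subclass of RCC5 or RCC8 contains the basic relations and lies in neither of the two, then uniqueness fails for an all-different network with at most seven variables (Theorem~\ref{thm:main}). The subclass need not be closed under any operation.

We also improve the running time (Theorem~\ref{thm:alg}). For all-different networks over $\Ua$ or $\Db$, and hence over every distributive subalgebra, the prime subnetwork and the minimal network can be computed in the time $O(n^\omega)$ of Boolean matrix multiplication, where one may take $\omega=2.372$. Over $\Ub$ we obtain $O(n^{3.251})$. Two reductions account for these bounds (Proposition~\ref{prop:lower}). Finding the prime subnetwork is as hard as Boolean matrix multiplication already for basic relations, and it is at least as hard as 4-clique detection for every subalgebra of $\Ub$ to which the faster bound does not apply.

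\subsection{Motivation}

Prime subnetworks were proposed in \cite{Li15} for storing and comparing spatial data. For both purposes one wants a result that does not depend on the order in which constraints are processed. Distributivity guarantees this, but it excludes some simple kinds of incomplete knowledge. For instance, ``$x$ and $y$ are not externally connected'' lies in no distributive subalgebra, and ``$x$ is part of or equal to $y$'' cannot be combined with ``$u$ differs from $v$''. Our theorem covers both, and tells the designer of a constraint vocabulary exactly which relations can be added to the basic ones.

\medskip
Section~\ref{sec:lang} fixes notation and defines the two subalgebras. Section~\ref{sec:red} shows that uniqueness fails outside them, and Section~\ref{sec:unique} shows that it holds inside them. Section~\ref{sec:alg} gives the algorithm and the reductions. Section~\ref{sec:related} discusses related work and Section~\ref{sec:concl} concludes. One longer proof is in the appendix.

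\section{RCC5 and RCC8 Constraint Networks}\label{sec:lang}

\subsection{Relations and Networks}

A \emph{region} is a nonempty bounded regular closed subset of the plane. The choice of this domain is immaterial, since in all the usual domains a complete basic network is consistent exactly when it is path-consistent \cite{Nebel95,Renz02}. Write $C(a,b)$ if the regions $a,b$ meet, $O(a,b)$ if their interiors meet, $P(a,b)$ if $a\subseteq b$, and $N(a,b)$ if $a$ lies in the interior of $b$. Each basic RCC8 relation is determined by which of these \emph{facts} it makes true:
\[
\begin{array}{ll@{\qquad}ll}
\DC: & \text{none} & \TPP: & C,O,P\\
\EC: & C & \NTPP: & C,O,P,N\\
\PO: & C,O & \TPP^{-1}: & C,O,P^{-1}\\
\EQ: & C,O,P,P^{-1} & \NTPP^{-1}: & C,O,P^{-1},N^{-1}.
\end{array}
\]
We write $\alpha\sqsubseteq\beta$ if every fact of $\alpha$ is a fact of $\beta$. Note that $\EQ$ and $\NTPP$ are maximal in this order. A \emph{relation} is a nonempty set of basic relations, identified with their union. Put
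\[
\DR=\{\DC,\EC\},\quad \PP=\{\TPP,\NTPP\},\quad \PE=\PP\cup\{\EQ\}.
\]
The basic RCC5 relations are $\DR,\PO,\PP,\PP^{-1},\EQ$, and we regard their unions as RCC8 relations. A \emph{subclass} of RCC5/8 is a set of relations of that calculus. It is a \emph{subalgebra} if it contains the basic relations of the calculus and is closed under converse, nonempty intersection and weak composition $\diamond$. Here $\gamma\in R\diamond S$ iff there are regions with $aRb$, $bSc$ and $a\gamma c$.

A \emph{network} $\Gamma$ on a set $V$ of $n\geq2$ variables assigns a relation $R_{uv}$ to each pair, with $R_{vu}=R_{uv}^{-1}$ and $R_{uu}=\{\EQ\}$. We write $uv$ for an unordered pair, and count $(uR_{uv}v)$ and its converse as one constraint. The universal relation stands for an absent constraint and is always allowed. The network is \emph{over} $\cS$ if each of its other constraints, suitably oriented, uses a relation of $\cS$. We write $\Gamma-xy$ for $\Gamma$ without its constraint on $xy$, and $\Gamma[x\alpha y]$ for $\Gamma$ with that constraint \emph{replaced} by the basic relation $\alpha$.

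Networks are \emph{equivalent} if they have the same solutions. The \emph{minimal network} $\Gamma_m$ of a consistent network $\Gamma$ assigns to each pair the set of basic relations it takes in solutions of $\Gamma$. The \emph{a-closure} $\Gamma_p$ is obtained by applying $R_{uv}\leftarrow R_{uv}\cap(R_{uw}\diamond R_{wv})$ until nothing changes. We call $\Gamma$ \emph{all-different} if it entails $(u\,\EQ\,v)$ for no $u\neq v$. Such a network is consistent, and every network that it entails is all-different too.

\subsection{Scenarios}

We denote composition of binary relations on $V$ by juxtaposition.

\begin{definition}
A \emph{scenario} on $V$ is a tuple $M=(P,N,O,C)$ of binary relations on $V$ such that
\begin{itemize}
\item[(S1)] $P$ is a preorder, $N\subseteq P$ is irreflexive, and $PN\cup NP\subseteq N$;
\item[(S2)] $O\subseteq C$ are reflexive and symmetric, $OP\subseteq O$, and $CP\subseteq C$;
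\item[(S3)] $CN\subseteq O$.
\end{itemize}
\end{definition}

These axioms give $P\subseteq O$ and $N\cap P^{-1}=\varnothing$. So the facts of $M$ on a pair $(u,v)$ form a basic relation, the \emph{label} $M(u,v)$. We order scenarios by componentwise inclusion, again written $\sqsubseteq$. The next lemma is a form of the known Horn description of RCC8 (cf.\ \cite{RenzN99,Renz02}); we include a proof for completeness.

\begin{lemma}\label{lem:scen}
The scenarios are exactly the tuples induced by assignments of regions to variables.
\end{lemma}
\begin{proof}
Regions satisfy (S1)--(S3). Conversely, given a scenario, put $h(z)=|\{a:P(a,z)\}|$. Then $P(z,w)$ implies $h(z)\le h(w)$, and $N(z,w)$ implies $h(z)<h(w)$. Choose widely separated points, one for each $(a,b)\in C$ and another for each $(a,b)\in O$. The region of $z$ is a union of closed left and right half-discs of radius $h(z)$ centred at these points.
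\begin{itemize}
\item At the $C$-point of $(a,b)$, it has the left half iff $P(a,z)$ or $N(b,z)$, and the right half iff $P(b,z)$ or $N(a,z)$.
\item At the $O$-point of $(a,b)$, it has the left half iff $N(a,z)$ or $N(b,z)$, and the right half iff $P(a,z)$ or $P(b,z)$.
\end{itemize}
By (S2) and (S3), variables present at the same point are $C$-related, and those present on the same side are $O$-related. Each pair of $C$ or $O$ is realised at its own point. By (S1), $P(z,w)$ gives inclusion, and if $N(z,w)$ then $w$ has a larger full disc wherever $z$ is present. Finally, at the $O$-point of $(a,a)$, the half-disc of $a$ lies in the region of $z$ only if $P(a,z)$, and in its interior only if $N(a,z)$.
\end{proof}

From now on, a \emph{solution} of $\Gamma$ is a scenario with $M(u,v)\in R_{uv}$ for all $u,v$.

\subsection{Two Subalgebras}

Call a relation \emph{elementary} if it is a nonempty subset of $\DR$, $\PP$, $\PP^{-1}$ or $\{\EQ\}$. There are ten of these. The four \emph{weak part relations} are $\{\TPP,\EQ\}$, $\PE$ and their converses.

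\begin{definition}
The class $\Ua$ consists of the elementary relations and the 128 relations that contain $\PO$. The class $\Ub$ consists of the elementary relations, the weak part relations, and the 80 relations $R$ that contain $\PO$ and satisfy
\[
\EQ\in R\ \Rightarrow\ \{\TPP,\TPP^{-1}\}\subseteq R .
\]
\end{definition}

Two properties follow directly from the definition:
\begin{align}
R\in\Ua\cup\Ub,\ \PO\notin R\ &\Rightarrow\ R\subseteq\DR\text{ or }R\subseteq\PE\text{ or }R\subseteq\PE^{-1};\label{eq:po}\\
R\in\Ub,\ \EQ\in R,\ \TPP\notin R\ &\Rightarrow\ R\subseteq\PE^{-1}.\label{eq:eq}
\end{align}

We use the following results of \cite{Li15}. Every distributive subalgebra of RCC5/8 is contained in one of two distributive subalgebras $\Da$ and $\Db$ of RCC8. Over these, the a-closure of a consistent network is its minimal network. The lists in the appendix of \cite{Li15} show that $\Da\subset\Ua$, and that $\Db$, the convex class of \cite{ChandraP05}, consists of the relations defined by requiring some facts and prohibiting some others. Thus $\Db\subset\Ub$ consists of the elementary relations, the weak part relations, and 27 relations containing $\PO$.

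\begin{lemma}
$\Ua$ and $\Ub$ are subalgebras of RCC8.
\end{lemma}
\begin{proof}
Closure under converse is clear, and so is closure of $\Ua$ under nonempty intersection. An intersection in $\Ub$ could leave the class only by being $\{\NTPP,\EQ\}$ or its converse, which \eqref{eq:eq} excludes.

If neither $R$ nor $S$ contains $\PO$, then both lie in the subalgebra $\Da$ or $\Db$, respectively, and so does $R\diamond S$. Otherwise $\PO\in R\diamond S$ by the composition table, which settles $\Ua$. For $\Ub$, let $\EQ\in R\diamond S$ and, by symmetry, $\PO\in R$. Take $\beta\in R\cap S^{-1}$. If $\beta\neq\EQ$, then $\beta\diamond\beta^{-1}$ contains $\TPP$ and $\TPP^{-1}$. If $\beta=\EQ$, then $R$ contains both, and $R\subseteq R\diamond S$.
\end{proof}

Neither subalgebra is distributive, since each has more than 64 relations.

\section{Redundant Constraints and Twins}\label{sec:red}

\begin{definition}[from \cite{Li15}]
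The constraint on $xy$ is \emph{redundant} in $\Gamma$ if $\Gamma-xy$ is equivalent to $\Gamma$. A \emph{prime subnetwork} of $\Gamma$ is an equivalent subset with no redundant constraint. The \emph{core} $\Gamma_c$ is the set of non-redundant constraints of $\Gamma$.
\end{definition}

Every equivalent subset of $\Gamma$ contains $\Gamma_c$. So if $\Gamma_c$ is equivalent to $\Gamma$, it is the only prime subnetwork. The following notion isolates the obstacle.

\begin{definition}
Two RCC8 constraints $c,c'$, on different pairs of distinct variables, are \emph{twins} over a network $\Delta$ if every solution of $\Delta$ satisfies both or neither, and each of these two cases occurs.
\end{definition}

Suppose $c,c'$ are twins on pairs that $\Delta$ leaves unconstrained, and let $\Gamma=\Delta\cup\{c,c'\}$. Then $\Delta\cup\{c\}$ and $\Delta\cup\{c'\}$ are equivalent to $\Gamma$, while $\Delta$ is not. Hence one prime subnetwork of $\Gamma$ contains $c$ but not $c'$, and another contains $c'$ but not $c$.

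\begin{proposition}\label{prop:outside}
Let $\cS$ be a subclass of RCC5/8 that contains the basic relations and is contained in neither $\Ua$ nor $\Ub$. Then some all-different network over $\cS$ with at most seven variables has two prime subnetworks.
\end{proposition}
\begin{proof}
We construct twins over a network $\Delta$ such that some solution satisfying them has no two variables equal. Consider RCC8 first. A relation $R\in\cS$ outside $\Ua\cup\Ub$ does not contain $\PO$ and, up to converse, falls under one of Cases 1--3. If there is no such relation, then $\cS$ meets both $\Ub\setminus\Ua$ and $\Ua\setminus\Ub$, and up to converse we are in Case 4.

\smallskip
\emph{Case 1: $R\subseteq\DR\cup\PE$ meets both $\DR$ and $\PE$.} Let
\[
\Delta=\{uRv,\ a\,\NTPP\,u,\ a'\,\NTPP\,u\}.
\]
Each of $(a\,\DC\,v)$ and $(a'\,\DC\,v)$ holds iff $u\,\DR\,v$. The required solutions can be drawn with discs.

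\smallskip
\emph{Case 2: $R=\{\NTPP,\EQ\}$.} Let $\Delta=\{uRv,\ a\,\TPP\,u,\ a'\,\TPP\,u\}$. Each of $(a\,\NTPP\,v)$ and $(a'\,\NTPP\,v)$ holds iff $u\,\NTPP\,v$. Again discs give the required solutions.

\smallskip
\emph{Case 3: $\PO\notin R$ and $R$ meets both $\PP$ and $\PP^{-1}$.} Let $\Delta$ consist of
\begin{gather*}
p\,\PO\,q,\quad vRp,\quad vRq,\quad o\,\NTPP\,w\ \ (w=v,p,q),\\
w\,\NTPP\,p,\quad w\,\PO\,q\ \ (w=a,a').
\end{gather*}
In a solution, $v$ overlaps $p$ and $q$, so it is comparable with each under inclusion. As $p\,\PO\,q$, either $v$ contains both or both contain $v$. In the first case $(a\,\NTPP\,v)$ and $(a'\,\NTPP\,v)$ hold. In the second they fail, because $a$ and $a'$ are not parts of $q$.

To realise the two cases, take $O=C=V^2$. Let $P$ be the partial order in which $o$ is below $v,p,q$, the variables $a,a'$ are below $p$, and $v$ is above (respectively below) both $p$ and $q$. Let $N$ contain the strict pairs that start at $o$, $a$ or $a'$, together with the pairs joining $v$ to $p$ and $q$ if $R$ disallows the tangential label there.

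\smallskip
\emph{Case 4: $\cS$ contains $Q\in\{\{\TPP,\EQ\},\PE\}$ and a relation $R$ with $\PO,\EQ\in R$ and $\TPP\notin R$.} Take six variables $x,m,y,x',m',y'$, and impose
\begin{align*}
Q&\text{ on }(x,m),\ (m,y),\ (x',m'),\ (m',y'),\ (x,y'),\ (x',y);\\
R&\text{ on }(x',m),\ (m,y'),\ (x,m'),\ (m',y).
\end{align*}
Add a variable $e$ that is $\EC$ to all six. By (S3), no fact $N$ holds among the six. So on a pair $(u,v)$ carrying $R$, the fact $P(u,v)$ forces equality.

Suppose $x=y$ in a solution. Then $x=m=y$, so $P(x',m)$ and $P(m,y')$, and hence $x'=m=y'$. Symmetrically, $x'=y'$ implies $x=y$. Therefore $(x\,\TPP\,y)$ and $(x'\,\TPP\,y')$ hold or fail together. For the two required solutions take $N=\varnothing$ and $C=V^2$, and let $O$ consist of $(e,e)$ and all pairs among the six. Let $P$ either identify all six or be the partial order generated by the $Q$-constraints. In the latter scenario every pair carrying $R$ has label $\PO$.

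\smallskip
For RCC5, Case 2 does not arise. In the other cases replace $\TPP$ and $\NTPP$ by $\PP$ and $\DC$ by $\DR$ in the basic constraints. In Case 4 omit $e$, as $R$ is now disjoint from $\PP$. The arguments are unchanged.
\end{proof}

\section{Networks over $\Ua$ and $\Ub$}\label{sec:unique}

Throughout, $\UU$ denotes one of $\Ua$ and $\Ub$. We first show that every consistent network over $\UU$ has a least solution. We then study how this solution changes when one label is raised, and find that the change reveals which pair was raised. Together these two facts exclude twins.

\subsection{The Least Solution}

For a network $\Gamma$ and a basic relation $\alpha$, put
\[
L_\alpha=\{(u,v):\alpha\notin R_{uv}\},\qquad D=\{(u,v):R_{uv}\subseteq\DR\}.
\]
For $\alpha\ne\EQ$, the set $L_\alpha$ contains the diagonal. Define $G(\Gamma)=(P,N,O,C)$, where $P$ is the reflexive transitive closure of $\{(u,v):R_{uv}\subseteq\PE\}$ and
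\begin{equation}\label{eq:G}
\begin{aligned}
N&=P\,\bigl((P\setminus P^{-1})\cap L_{\TPP}\bigr)\,P,\\
C&=P^{-1}L_{\DC}\,P,\\
O&=P^{-1}(C\cap L_{\EC})\,P\ \cup\ CN\ \cup\ N^{-1}C.
\end{aligned}
\end{equation}
Axioms (S1)--(S3) follow directly, so $G(\Gamma)$ is a scenario. We call the pairs in $(P\setminus P^{-1})\cap L_{\TPP}$ the \emph{seeds} of $N$.

\begin{lemma}\label{lem:least}
A network $\Gamma$ over $\UU$ is consistent iff $G(\Gamma)$ satisfies
\[
\text{\rm(i) }P\cap P^{-1}\cap L_{\EQ}=\varnothing,\quad
\text{\rm(ii) }N\cap L_{\NTPP}=\varnothing,\quad
\text{\rm(iii) }O\cap D=\varnothing .
\]
In that case $G(\Gamma)$ is the least solution of $\Gamma$.
\end{lemma}
\begin{proof}
By \eqref{eq:G}, a label $\DC$, $\EC$, $\TPP$ or $\TPP^{-1}$ of $G(\Gamma)$ is always allowed by its constraint. Conditions (i) and (ii) say the same of $\EQ$, $\NTPP$ and $\NTPP^{-1}$. By \eqref{eq:po}, condition (iii) ensures it for $\PO$. So (i)--(iii) imply that $G(\Gamma)$ is a solution.

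Let $M$ be any solution. It has all facts of $P$ and $C$. We claim that it labels each seed $(u,v)$ by $\NTPP$. The only alternative is $\EQ$. Over $\Ub$, this would give $P(v,u)$ by \eqref{eq:eq}, which is false. Over $\Ua$, a path of constraints witnessing $P(u,v)$ cannot consist of equalities alone, so one of its relations is contained in $\PP$, and again $\EQ$ is impossible. Hence $M$ has all facts of $N$. It has the fact $O$ on every pair of $C\cap L_{\EC}$, and therefore has all facts of $O$. Thus $G(\Gamma)\sqsubseteq M$. As $\EQ$ and $\NTPP$ are maximal labels, a failure of (i), (ii) or (iii) would make $M$ violate a constraint.
\end{proof}

\subsection{Raising One Label}

Let $\Gamma$ be an all-different network over $\UU$, and write
\[
M_0=G(\Gamma)=(\le,N_0,O_0,C_0).
\]
Then $\le$ is a partial order. For $x\ne y$, let $K=K(x,y)$ consist of $x$, $y$ and all variables between them in this order. We can recover $\{x,y\}$ as the set of elements that are minimal or maximal in $K$. Write ${\downarrow}X$ and ${\uparrow}X$ for the downward and upward closures of $X\subseteq V$. The preorder of $G(\Gamma[x\,\EQ\,y])$ is ${\le}\cup({\downarrow}K\times{\uparrow}K)$, and its only nontrivial equivalence class is $K$.

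A pair $uv$ is \emph{above} $xy$ if, after possibly exchanging $u$ and $v$, we have $x\le u$ and $y\le v$. This is a partial order on unordered pairs.

Let $\alpha\sqsupset M_0(x,y)$; we do not require $\alpha\in R_{xy}$. Exchanging $x$ and $y$ if necessary, we assume $\alpha\in\{\EC,\PO,\TPP,\NTPP,\EQ\}$. Put $K_-=K_+=K$ if $\alpha=\EQ$, and $K_-=\{x\}$, $K_+=\{y\}$ otherwise. Let $A={\downarrow}K_-$ and $B={\uparrow}K_+$. The sets $L_\beta$ and $D$ continue to refer to $\Gamma$.

\begin{lemma}\label{lem:shape}
In this setting, let $G(\Gamma[x\alpha y])=(P,N,O,C)$.

If $\alpha\in\{\EC,\PO\}$, then $x,y$ are incomparable, $P={\le}$, $N=N_0$, and all pairs of $C\setminus C_0$ and $O\setminus O_0$ are above $xy$. More precisely, each pair of $O\setminus O_0$ is above one of the following:
\begin{itemize}
\item[\rm(a1)] $xy$ itself, if $\alpha=\PO$;
\item[\rm(a2)] a pair of $L_{\EC}$ strictly above $xy$;
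\item[\rm(a3)] a pair $xz$ with $N_0(y,z)$, or a pair $yz$ with $N_0(x,z)$.
\end{itemize}

If $\alpha\in\PE$, then
\begin{itemize}
\item[\rm(b1)] $P={\le}\cup(A\times B)$, and $A\cap B$ is $K$ if $\alpha=\EQ$ and empty otherwise;
\item[\rm(b2)] $N\setminus N_0\subseteq A\times B$;
\item[\rm(b3)] if $(z,u)\in C\setminus C_0$ and $z\notin B$, then $u\in B$ and $C_0(z,k)$ for some $k\in K_-$;
\item[\rm(b4)] every pair of $O\setminus O_0$ has an end in $B$.
\end{itemize}
\end{lemma}
\begin{proof}
In the first case $M_0(x,y)\in\DR$. The preorder and the seeds do not change, and $C$ is $C_0$ together with the pairs above $xy$. Substituting this into \eqref{eq:G} gives (a1)--(a3).

In the second case, (b1) holds because $\alpha$ retains any comparison between $x$ and $y$, and $y\not\le x$ unless $\alpha=\EQ$. So $A$ is closed downwards and $B$ upwards under $P$. A pair $(u,v)\in N$ comes from a chain $uPaPbPv$ with $(a,b)$ a seed. If $(u,v)\notin N_0$, one step of this chain lies in $A\times B$, which gives (b2).

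For (b3), take $aPz$ and $bPu$ such that the constraint of $\Gamma[x\alpha y]$ on $ab$ excludes $\DC$. Then $a\notin B$ and $a\le z$. If $ab=xy$, then $a=x$ and $b=y$, and the claim follows. Otherwise $C_0(z,b)$ holds. Hence $b\not\le u$, so $b\in A$ and $u\in B$, and the claim follows again.

Finally, $V\setminus B$ omits $y$ and is closed downwards under $P$. On this set $P,N,C$ are contained in ${\le},N_0,C_0$. So \eqref{eq:G} gives (b4).
\end{proof}

\begin{lemma}\label{lem:recover}
In the same setting, suppose that $\Gamma[x\alpha y]$ is consistent. Then the pair $xy$ is determined by $M_0$ and $M=G(\Gamma[x\alpha y])$.
\end{lemma}
\begin{proof}
We have $M(x,y)=\alpha$, and we apply Lemma~\ref{lem:shape}. If $P$ is not antisymmetric, then $\alpha=\EQ$, and the nontrivial class $K$ determines $xy$.

Suppose $P$ is antisymmetric and $F=(P\setminus{\le})\cup(N\setminus N_0)$ is nonempty. Then $\alpha\in\PP$ and $(x,y)\in F\subseteq{\downarrow}\{x\}\times{\uparrow}\{y\}$. So $x$ is the greatest first coordinate and $y$ the least second coordinate in $F$.

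In the remaining case $\alpha\in\{\EC,\PO\}$, and $xy$ is the least pair in $(C\setminus C_0)\cup(O\setminus O_0)$.
\end{proof}

\subsection{Uniqueness of the Prime Subnetwork}

\begin{proposition}\label{prop:notwins}
If $\Delta$ is an all-different network over $\UU$, then there are no twins over $\Delta$.
\end{proposition}
\begin{proof}
Suppose $c$ on $xy$ and $c'$ on $uv$ are twins. Among the solutions of $\Delta$ in which the truth value of $c$ differs from its value in $G(\Delta)$, choose a minimal one, $M$. Put $\alpha=M(x,y)$. This label is strictly above that of $G(\Delta)$.

By Lemma~\ref{lem:least}, $G(\Delta[x\alpha y])\sqsubseteq M$. This scenario is a solution of $\Delta$ with label $\alpha$ on $(x,y)$, so by minimality it equals $M$. As $c$ and $c'$ agree in all solutions, the same reasoning gives $M=G(\Delta[u\beta v])$ for $\beta=M(u,v)$. Lemma~\ref{lem:recover} now yields $xy=uv$, a contradiction.
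\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\cS$ be a subclass of RCC5/8 that contains the basic relations. The following are equivalent.
\begin{enumerate}
\item Every all-different network over $\cS$ has a unique prime subnetwork.
\item Every all-different network over $\cS$ is equivalent to its core.
\item $\cS\subseteq\Ua$ or $\cS\subseteq\Ub$.
\end{enumerate}
\end{theorem}
\begin{proof}
We have seen that 2 implies 1, and Proposition~\ref{prop:outside} shows that 1 implies 3. Assume 3. Let $c,c'$ be distinct redundant constraints of an all-different network $\Gamma$ over $\cS$, and put $\Delta=\Gamma\setminus\{c,c'\}$. A solution of $\Delta$ that satisfies one of $c,c'$ satisfies the other, and some solution satisfies both. By Proposition~\ref{prop:notwins}, every solution satisfies both. Thus deleting one redundant constraint leaves all the others redundant. By induction they can all be deleted.
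\end{proof}

For RCC5 the two maximal classes have 20 and 16 relations. The first is the distributive subalgebra $\mathcal{D}^5_{20}$ of \cite{Li15}. The second adds $\{\PO,\PP,\PP^{-1}\}$ and $\{\DR,\PO,\PP,\PP^{-1}\}$ to their $\mathcal{D}^5_{14}$.

\subsection{Redundancy in $\Gamma$ and in $\Gamma_m$}

We next show that the pairs occurring in the prime subnetwork depend only on the solution set. For distributive subalgebras this is due to \cite{Li15}.

\begin{lemma}\label{lem:minclass}
If $\Gamma$ is an all-different network over $\UU$, then $\Gamma_m$ is over $\UU$.
\end{lemma}
\begin{proof}
Let $S_{uv}$ be a relation of $\Gamma_m$. If $u<v$, then $S_{uv}\subseteq\PE$ has the least element $M_0(u,v)\in\PP$. So it is a subset of $\PP$ or a weak part relation. Over $\Ua$ it is a subset of $\PP$, because $u<v$ is witnessed by a path of such relations.

Let $u,v$ be incomparable. If $S_{uv}\not\subseteq\DR$, take a solution $M=(P,N,O,C)$ with $O(u,v)$. The scenario $(\le,N_0,O,C)$ agrees with $M_0$ on comparable pairs. On any other pair it agrees with $M$ if the label there is in $\DR$, and otherwise has the label $\PO$, which is allowed by \eqref{eq:po}. It is therefore a solution, and $\PO\in S_{uv}$.

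Finally, let $\UU=\Ub$, let $u,v$ be incomparable, and let $M$ be a solution with $M(u,v)=\EQ$. Choose a linear extension of $\le$, and within each class of $P\cap P^{-1}$ keep only the pairs of $P$ that agree with it. The result is a scenario in which the labels $\EQ$ between distinct variables have become $\TPP$ along the linear order. By \eqref{eq:eq} it is a solution. Either of $u,v$ may come first, so $\TPP,\TPP^{-1}\in S_{uv}$.
\end{proof}

\begin{proposition}\label{prop:inv}
Let $\Gamma$ be an all-different network over $\UU$. The constraint on $xy$ is redundant in $\Gamma$ iff the constraint on $xy$ is redundant in $\Gamma_m$.
\end{proposition}
\begin{proof}
The ``only if'' part holds because $\Gamma_m-xy$ entails $\Gamma-xy$. Conversely, suppose $\Gamma_m-xy$ is equivalent to $\Gamma$. Transform it into $\Gamma-xy$ by relaxing one relation $S_{uv}$ to $R_{uv}$ at a time. Suppose one such step leads from a network equivalent to $\Gamma$ to a network $\Delta$. Then $\Delta$ is all-different and, by Lemma~\ref{lem:minclass}, over $\UU$. Each of $(xR_{xy}y)$ and $(uS_{uv}v)$ holds in a solution of $\Delta$ exactly when that solution satisfies $\Gamma$. As they are not twins and $\Gamma$ is consistent, $\Delta$ is equivalent to $\Gamma$.
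\end{proof}

\section{Computing the Core}\label{sec:alg}

\subsection{A Local Test for Feasibility and Redundancy}\label{sec:test}

Let $\Gamma$ again be an all-different network over $\UU$. The scenario $M_0$ records the facts that must hold. We now record some that cannot hold. For $X\subseteq V^2$, let
\begin{align*}
X^{\downarrow}&=\{(u,v):u\le u',\ v\le v'\text{ for some }(u',v')\in X\},\\
X^{\mathrm{in}}&=\{(u,v):u'\le u,\ v\le v'\text{ for some }(u',v')\in X\},
\end{align*}
and put
\begin{equation}\label{eq:forb}
\begin{aligned}
\nO&=D^{\downarrow}, & \nC&=(\nO\cap L_{\EC})^{\downarrow},\\
\nN&=(L_{\NTPP})^{\mathrm{in}}\cup C_0\nO,\qquad & \nP&=(\nN\cap L_{\TPP})^{\mathrm{in}}.
\end{aligned}
\end{equation}
Note that $\nN^{\mathrm{in}}=\nN$. By (S1)--(S3), every solution obeys four \emph{prohibitions}: it has no fact $O$ on $\nO$, no fact $C$ on $\nC$, no fact $N$ on $\nN$, and no label from $\PP$ on $\nP$.

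For $u\ne v$, let $T_{uv}$ be the set of $\beta\in R_{uv}$ such that $\beta\sqsupseteq M_0(u,v)$ and labelling $(u,v)$ by $\beta$ breaks no prohibition on $(u,v)$ or $(v,u)$. All solutions of $\Gamma$ have their labels in these sets.

\begin{definition}\label{def:W}
For $x\ne y$, the set $W_{xy}$ contains a basic relation $\alpha\ne\EQ$ iff $\alpha\in T_{xz}\diamond T_{zy}$ for all $z\ne x,y$. It contains $\EQ$ iff, for $K=K(x,y)$,
\begin{itemize}
\item[(E1)] $\EQ\in R_{uv}$ for every pair $uv\ne xy$ within $K$; and
\item[(E2)] for every $z\notin K$, the set $\bigcap_{k\in K}T_{kz}$ has an element other than $\EQ$.
\end{itemize}
\end{definition}

The next lemma, proved in \ref{app:ext}, says that these local conditions suffice.

\begin{lemma}\label{lem:ext}
Let $\Gamma$ be an all-different network over $\UU$. If $\alpha\in W_{xy}$ and $\alpha\sqsupseteq M_0(x,y)$, then $\Gamma[x\alpha y]$ is consistent.
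\end{lemma}

\begin{proposition}\label{prop:test}
Let $\Gamma$ be an all-different network over $\UU$.
\begin{enumerate}
\item The relation of $\Gamma_m$ on $(x,y)$ is $T_{xy}\cap W_{xy}$.
\item If $\Gamma=\Gamma_m$, then the constraint on $xy$ is redundant iff $W_{xy}\subseteq R_{xy}$.
\end{enumerate}
\end{proposition}
\begin{proof}
We begin with an observation. Suppose $\Gamma[x\alpha y]$ is consistent and its least solution has labels in $T_{uv}$ on all pairs $uv\neq xy$. Then $\alpha\in W_{xy}$. For $\alpha\ne\EQ$ this is immediate. For $\alpha=\EQ$ it holds because that solution identifies exactly the variables in $K$.

If $\alpha$ occurs on $(x,y)$ in a solution of $\Gamma$, then the least solution of $\Gamma[x\alpha y]$ solves $\Gamma$, and the observation gives $\alpha\in T_{xy}\cap W_{xy}$. The converse follows from Lemma~\ref{lem:ext}, since $T_{xy}\subseteq R_{xy}$. This proves 1.

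Now let $\Gamma=\Gamma_m$, so that $T_{uv}=R_{uv}$ for all pairs. If the constraint on $xy$ is not redundant, then $\Gamma[x\alpha y]$ is consistent for some $\alpha\notin R_{xy}$, and $\alpha\in W_{xy}$ by the observation.

Conversely, let $\alpha\in W_{xy}\setminus R_{xy}$. If $\alpha\sqsupseteq M_0(x,y)$, Lemma~\ref{lem:ext} shows that the constraint is not redundant. Otherwise obtain $M'$ from $M_0$ by deleting the facts on $xy$ that $\alpha$ lacks. For each $z\ne x,y$, Definition~\ref{def:W} provides a scenario on $\{x,y,z\}$ with label $\alpha$ on $(x,y)$ and its other labels in $T_{xz}$ and $T_{yz}$. Its intersection with $M_0$ is the restriction of $M'$ to $\{x,y,z\}$. The axioms (S1)--(S3) are preserved by intersections and involve at most three variables at a time, so $M'$ is a scenario. It solves $\Gamma-xy$. It does not solve $\Gamma$, being strictly below $M_0$.
\end{proof}

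As a byproduct, the minimality theorem of \cite{Li15} extends from $\Da$ to all-different networks over $\Ua$, and so does the test on which their cubic algorithm rests.

\begin{cor}\label{cor:pc}
If $\Gamma$ is an all-different network over $\Ua$, then $\Gamma_p=\Gamma_m$. Writing $S_{uv}$ for the relations of $\Gamma_p$, the constraint on $xy$ is redundant in $\Gamma$ iff $S_{xy}=\bigcap_{z\ne x,y}S_{xz}\diamond S_{zy}$.
\end{cor}
\begin{proof}
The network $\Gamma_p$ is all-different and over $\Ua$; form $T$ and $W$ for it. Each step in \eqref{eq:G} and \eqref{eq:forb} either inspects one constraint or draws a valid conclusion about one side of a triangle from the other two. As $S_{uv}\subseteq S_{uw}\diamond S_{wv}$, each conclusion holds for every member of the relation concerned. For the seeds, note that $u<v$ implies $S_{uv}\subseteq\PP$. Hence $T_{uv}=S_{uv}$.

Suppose $\EQ\in S_{xz}\diamond S_{zy}$ for all $z\ne x,y$. Then no variable lies strictly between $x$ and $y$, so $K=\{x,y\}$. Each $S_{xz}\cap S_{yz}$ is nonempty, and contains $\PO$ if it contains $\EQ$. So $\EQ\in W_{xy}$. The converse is clear, and thus $W_{xy}=\bigcap_{z\neq x,y} S_{xz}\diamond S_{zy}\supseteq S_{xy}$. Now apply Propositions~\ref{prop:test} and~\ref{prop:inv}.
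\end{proof}

\subsection{An Algorithm Based on Matrix Multiplication}

Fix $2<\omega\le3$ and $\omega'\geq3$ such that two $n\times n$ Boolean matrices can be multiplied in $O(n^\omega)$ time, and an $n^2\times n$ matrix by an $n\times n$ matrix in $O(n^{\omega'})$ time. By \cite{Alman25} we may take $\omega=2.372$ and $\omega'=3.251$. Better exponents, such as those announced in \cite{OpenAI26}, carry over directly.

\begin{theorem}\label{thm:alg}
Let $\Gamma$ be an all-different network with $n$ variables. Its minimal network and its unique prime subnetwork can be computed in $O(n^\omega)$ time if $\Gamma$ is over $\Ua$ or over $\Db$, and in $O(n^{\omega'})$ time if $\Gamma$ is over $\Ub$.
\end{theorem}
\begin{proof}
The algorithm has three steps.
\begin{enumerate}
\item Compute $T$ and $W$ for $\Gamma$, and let $\Gamma_m$ have the relations $S_{xy}=T_{xy}\cap W_{xy}$.
\item Compute the sets $W_{xy}$ again, this time for $\Gamma_m$.
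\item Delete from $\Gamma$ the constraints on all pairs with $W_{xy}\subseteq S_{xy}$.
\end{enumerate}
It is correct by Theorem~\ref{thm:main} and Propositions~\ref{prop:inv} and~\ref{prop:test}. The network $\Gamma_m$ is over the same class as $\Gamma$, by Lemma~\ref{lem:minclass} or, for $\Db$, because $\Gamma_m=\Gamma_p$. So it suffices to bound the cost of computing $T$ and $W$ once.

The order $\le$ is a transitive closure and takes $O(n^\omega)$ time \cite{FischerM71}. Then \eqref{eq:G} and \eqref{eq:forb} give $T$ with a constant number of products. For fixed relations $\rho,\sigma$, one product finds all $(x,y)$ such that $T_{xz}=\rho$ and $T_{zy}=\sigma$ for some $z\ne x,y$. So in $O(n^\omega)$ time we can evaluate, for all $(x,y)$, any \emph{triangle test}: a condition on $(T_{xz},T_{zy})$ that must hold for all $z\ne x,y$. This decides whether $\alpha\in W_{xy}$ for each $\alpha\ne\EQ$. Whether $z\in K(x,y)$ can also be read from $(T_{xz},T_{zy})$, since $M_0(u,v)$ is the least element of $T_{uv}$. It remains to treat $\EQ$.

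\smallskip
\emph{Over $\Ua$.} If $K\ne\{x,y\}$, then $K$ contains a pair other than $xy$ whose constraint is contained in $\PP$, and (E1) fails. So (E1) says that $K=\{x,y\}$, and (E1) and (E2) together form a triangle test.

\smallskip
\emph{Over $\Db$.} For incomparable $x,y$ we again have a triangle test. Let $x<y$.

We claim that in (E2) it suffices to intersect $T_{xz}$ and $T_{yz}$. Let $\beta\ne\EQ$ lie in both, and let $x\le k\le y$. Each of ${\le},N_0,O_0,C_0,\nO,\nC,\nN,\nP$ is closed upwards or downwards in each argument. So if it holds on $(k,z)$, it holds on $(x,z)$ or $(y,z)$, and similarly for $(z,k)$. Hence $\beta\sqsupseteq M_0(k,z)$, and $\beta$ breaks no prohibition on $kz$. Now $R_{kz}$ is defined by requiring and prohibiting facts. The required facts belong to $M_0$. Each prohibited fact puts the pair, suitably oriented, into the corresponding set of \eqref{eq:forb}, so $\beta\neq\EQ$ lacks it. Thus $\beta\in R_{kz}$, and $\beta\in T_{kz}$ as claimed.

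For (E1), let $F=\{(u,v):R_{uv}\cap\PE=\varnothing\}$. Over $\Db$ we have $L_{\EQ}=F\cup F^{-1}$. So (E1) follows from
\begin{itemize}
\item[(E1$'$)] there is no $(u,v)\in F$, other than $(y,x)$, with $u\le y$ and $x\le v$.
\end{itemize}
Moreover, since $(x,y)\notin F$, condition (E1$'$) holds whenever $\Gamma[x\,\EQ\,y]$ is consistent. Proposition~\ref{prop:test} therefore remains true, with the same proof, if (E1$'$) replaces (E1). Splitting into the cases $u<y$ and $x<v$, we evaluate (E1$'$) with a constant number of products.

\smallskip
\emph{Over $\Ub$.} Form the $n^2\times n$ matrix whose entry at $((x,y),k)$ says whether $k\in K(x,y)$. For each basic $\beta$, multiply it by the matrix of pairs $(k,z)$ with $k\neq z$ and $\beta\notin T_{kz}$. The entries with $z\notin K$ decide (E2). Multiply it also by the matrix of $L_{\EQ}$. The entries with $z\in K\setminus\{x,y\}$ decide (E1).
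\end{proof}

\subsection{Lower Bounds by Reduction}

\begin{proposition}\label{prop:lower}
Let $\cS$ be a subalgebra of RCC5/8. Suppose that a prime subnetwork of any all-different network over $\cS$ can be computed in $O(n^t)$ time, where $t\ge2$.
\begin{enumerate}
\item Two $n\times n$ Boolean matrices can be multiplied in $O(n^t)$ time.
\item If $\cS\subseteq\Ub$ lies in neither $\Ua$ nor $\Db$, then a 4-clique in an $n$-vertex graph can be detected in $O(n^t)$ time.
\end{enumerate}
\end{proposition}
\begin{proof}
Part 1 follows the reduction to transitive reduction in \cite{AhoGU72}. Given matrices $X,Y$, impose $x_i\,\PP\,u_j$ if $X_{ij}=1$, $u_j\,\PP\,y_k$ if $Y_{jk}=1$, and $x_i\,\PP\,y_k$ for all $i,k$. (In RCC8 one may use $\NTPP$ instead.) By Lemma~\ref{lem:least} this network is all-different, and the constraint on $x_iy_k$ is redundant iff $(XY)_{ik}=1$. By Theorem~\ref{thm:main}, the prime subnetwork omits exactly the redundant constraints.

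In part 2, $\cS$ contains a weak part relation, and hence contains $\PE=\{\TPP,\EQ\}\diamond\{\TPP,\EQ\}$. It also contains some $R\notin\Db$. Then $\PO\in R$ and, up to converse, $R$ contains $\DC$ but not $\EC$, or $\NTPP$ but not $\TPP$, or both $\TPP$ and $\TPP^{-1}$ but not $\EQ$. Intersect $R$ with $\{\DC,\EC,\PO\}$, $\{\PO,\TPP,\NTPP\}$ or $\{\PO,\TPP,\TPP^{-1},\EQ\}$, respectively. We find that $\cS$ contains one row of the following table.
\[
\begin{array}{c|ccc}
 & R_1 & R_2 & R_3\\ \hline
\text{I} & \{\DC,\EC\} & \{\DC,\PO\} & \{\EC,\PO\}\\
\text{II} & \PP & \{\PO,\NTPP\} & \{\PO,\TPP\}\\
\text{III} & \PE & \{\PO,\TPP,\TPP^{-1}\} & \PE^{-1}
\end{array}
\]
Here the three intersecting relations, and $R_1,R_3$ in rows I and II, are generated by the basic relations \cite[Appendix]{Li15}. In RCC5 only row III arises, with $R_2=\{\PO,\PP,\PP^{-1}\}$. In every row $R_1\cap R_2\cap R_3=\varnothing$.

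Given a graph, take four copies $X,U,Y,Z$ of its vertex set. For $x\in X$, $u\in U$, $y\in Y$ and $z\in Z$, impose each of
\[
x\,\PE\,u,\quad u\,\PE\,y,\quad x\,\PP\,y,\quad xR_1z,\quad uR_2z,\quad yR_3z
\]
whenever its two vertices are adjacent. Call this network $\Gamma$. We claim that it is all-different, and that $(x\,\PP\,y)$ is redundant iff the edge $xy$ lies in a 4-clique. By Theorem~\ref{thm:main}, this proves part 2.

If $x,u,y,z$ form a clique, the other constraints give $P(x,u)$ and $P(u,y)$. Equality of $x$ and $y$ would give $x=u=y$, and their common label towards $z$ would lie in $R_1\cap R_2\cap R_3$. So the constraint is redundant.

If $xy$ lies in no 4-clique, we verify (i)--(iii) for $\Gamma[x\,\EQ\,y]$. Its preorder is ${\le}\cup(A\times B)$ with $A={\downarrow}\{y\}$ and $B={\uparrow}\{x\}$. Here $A\cap Y=\{y\}$ and $B\cap X=\{x\}$, and the class $A\cap B$ consists of $x$, $y$ and common neighbours of both.
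\begin{itemize}
\item In row I, (i) holds and $N=\varnothing$. A failure of (iii) needs $x'\in X$, $u\in U$ and $y'\in Y$, all adjacent to some $z\in Z$, with $y'PuPx'$. Then $y'=y$, $x'=x$ and $u\in A\cap B$, giving a 4-clique.
\item In row II, (i) holds and $D=\varnothing$. A failure of (ii) needs $u\in U$ and $y'\in Y$, both adjacent to some $z\in Z$, with $y'PuPz$. Then $y'=y$, $u\in A\cap B$ and $z\in B$, giving a 4-clique.
\item In row III, $N=D=\varnothing$. A failure of (i) needs adjacent $u\in U$ and $z\in Z$ in $A\cap B$, giving a 4-clique.
\end{itemize}
So the constraint is not redundant. The same checks with $A=B=\varnothing$ show that $G(\Gamma)$ is a solution of $\Gamma$. Its preorder is antisymmetric, so $\Gamma$ is all-different.
\end{proof}

\section{Related Works}\label{sec:related}

Redundancy among topological constraints was noticed by Egenhofer and Sharma \cite{EgenhoferS93}. The closest work to ours is that of Li et al.\ \cite{Li15}. The notions of core and all-different network are theirs. So is the plan of passing to the minimal network and testing triangles there, which Section~\ref{sec:alg} follows. Their proof of uniqueness expresses minimal relations as intersections of compositions along paths, and relies on distributivity. Ours uses least solutions instead, and does not need the a-closure to be minimal.

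Long and Li \cite{LongL15} characterised distributive subalgebras by a Helly property. The rows of the table in Proposition~\ref{prop:lower} are failures of that property. Sioutis, Li and Condotta \cite{SioutisLC15} used partial path-consistency on a triangulated constraint graph to compute prime subnetworks of large sparse networks over distributive subalgebras. Our bounds concern the worst case in $n$, and we make no claim about practical performance. Lee et al.\ \cite{Lee16} studied unique non-redundant forms of simple temporal networks. Lagerkvist, Groven and Eriksson \cite{Lagerkvist26} recently studied how many constraints a prime network over RCC or the Interval Algebra can have. We know of no earlier uniqueness theorem for a non-distributive subalgebra of RCC5/8.

Several of our tools have precedents. Horn encodings of RCC8 are due to Renz and Nebel \cite{RenzN99}, and $G(\Gamma)$ is related to the refinement of networks to scenarios in \cite{Renz99}. The construction in Lemma~\ref{lem:scen} is in the spirit of the canonical models of \cite{Renz02}. Lemma~\ref{lem:recover} is an analogue, for pairs of variables, of the anti-exchange property that gives unique minimal generating sets in convex geometries \cite{EdelmanJ85}. For acyclic digraphs, uniqueness of the transitive reduction and its connection with matrix multiplication go back to Aho, Garey and Ullman \cite{AhoGU72}. Row III of our clique reduction uses the four-variable configuration that separates path-consistency from minimality in the Point Algebra \cite{BeekC90}, which was adapted to RCC5 in \cite{Li15}.

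\section{Conclusion}\label{sec:concl}

We have characterised the subclasses of RCC5/8 containing the basic relations over which all-different networks have unique prime subnetworks. For subalgebras, the results give the three cases of Table~\ref{tab:summary}.

\begin{table}[h]
\centering\small
\begin{tabular}{l|c|c|l}
Subalgebra & Unique & Time & At least as hard as\\ \hline
inside $\Ua$ or $\Db$ & yes & $O(n^{\omega})$ & Boolean matrix product\\
otherwise, inside $\Ub$ & yes & $O(n^{\omega'})$ & 4-clique detection\\
all others & not always & -- & --
\end{tabular}
\caption{Prime subnetworks of all-different networks over subalgebras of RCC5/8.}\label{tab:summary}
\end{table}

In the third case it is natural to ask for a prime subnetwork with the fewest constraints, and we have not determined the complexity of that problem. It would also be interesting to obtain a similar classification for the Interval Algebra, where even an all-different basic network need not be equivalent to its core \cite{Li15}.

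\appendix

\section{Proof of Lemma~\ref{lem:ext}}\label{app:ext}

If $\alpha=M_0(x,y)$, then $M_0$ is a solution. Otherwise we use the notation of Lemma~\ref{lem:shape}, and verify (i)--(iii) of Lemma~\ref{lem:least} for $\Gamma[x\alpha y]$ and its scenario $(P,N,O,C)$. Let $D'$ be $D$ without the pair $xy$.

Since $\alpha\in W_{xy}$, for each $z\notin K_-\cup K_+$ there is a scenario $\tau_z$ on $K_-\cup K_+\cup\{z\}$ that has label $\alpha$ on $(x,y)$ and a label from $T_{kz}$ on each $(k,z)$. If $\alpha=\EQ$, we choose it so that all of $K$ is identified and $z$ is not equal to these variables. On the pairs containing $z$, the scenario $\tau_z$ has all facts of $M_0$, obeys the prohibitions, and satisfies $\Gamma$.

\subsection*{The case $\alpha\in\{\EC,\PO\}$}

Conditions (i) and (ii) are inherited from $M_0$. If $\alpha=\EC$, then $(x,y)\notin O$, because $(x,y)\notin O_0$ and the pairs in (a2) and (a3) are strictly above $xy$. It remains to exclude a pair $uv$ in $O\cap D'$. Such a pair is not in $O_0$, so it is above a pair of type (a1), (a2) or (a3), which then lies in $\nO$. In each case we use the symmetry between $x$ and $y$.
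\begin{itemize}
\item In (a1), $uv$ is strictly above $xy$, say $x<u$ and $y\le v$. Then $(u,y)\in\nO$, but $\tau_u$ has $O(u,y)$.
\item In (a2), the pair is $cd$, say with $x<c$ and $y\le d$. Then $(c,y)\in\nC$, but $\tau_c$ has $C(c,y)$.
\item In (a3), say $N_0(y,z)$ and $(x,z)\in\nO$. But $\tau_z$ has $O(x,z)$ by (S3).
\end{itemize}

\subsection*{The case $\alpha\in\PE$: conditions (i) and (ii)}

In each $\tau_z$, every element of $K_-$ is now a part of every element of $K_+$. Condition (i) follows from (b1) and (E1). For (ii) we prove:
\begin{equation}\label{eq:Nsafe}
\begin{gathered}
\text{if }(u,v)\in N,\text{ then either }(u,v)=(x,y)\text{ and }\alpha=\NTPP,\\
\text{or }(u,v)\notin\nN\cup\{(x,y)\}.
\end{gathered}
\end{equation}
This suffices, since $L_{\NTPP}\subseteq\nN$ and $(y,x)\notin N$.

A pair of $N_0$ is not in $\nN$, and it is not $(x,y)$ because $M_0(x,y)$ is not maximal. So let $(u,v)\in N\setminus N_0$. Then $u\in A$ and $v\in B$ by (b2). Take a seed $(a,b)$ of $N$ with $uPa$ and $bPv$.

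\emph{Suppose $a\in B$.} Then $b\in B$. Also $b\notin A$, since $(b,a)\notin P$. Hence $b\le v$. Moreover $b\notin K_-\cup K_+$: for $\alpha=\EQ$ because $K\subseteq A$, and otherwise because $y\le a<b$. In particular $(a,b)\in L_{\TPP}$. Also $v\ne y$, as otherwise $b$ would lie between two elements of $K_+$.

We claim that $\tau_b$ has $N(k,b)$ for every $k\in K_-$. If $a<b$, then $N_0(a,b)$. So $N_0(k',b)$ for some $k'\in K_+$, and the claim follows from (S1). Otherwise $a\in A\cap B$, so $\alpha=\EQ$ and $a\in K$. The label of $\tau_b$ from $K$ to $b$ then lies in $\PE$, is not $\EQ$, and belongs to $R_{ab}$. So it is $\NTPP$, which proves the claim. Choose $k\in K_-$ with $u\le k$. Then $(k,b)\notin\nN$, and $\nN^{\mathrm{in}}=\nN$ gives $(u,v)\notin\nN$.

\emph{Suppose $b\in A$.} The same argument applies with the order reversed and with $K_-$ and $K_+$ exchanged.

\emph{Suppose $a\notin B$ and $b\notin A$.} Then $u\le a$ and $b\le v$. So $(a,b)\notin N_0$, and $(a,b)\in A\times B$ by (b2).

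If $(a,b)=(x,y)$, then $\alpha=\NTPP$, since this pair is a seed. If in addition $(u,v)\ne(x,y)$, say $u<x$, then $\tau_u$ has $N(u,y)$. So $(u,y)\notin\nN$, and hence $(u,v)\notin\nN$. The case $y<v$ is symmetric.

If $(a,b)\neq(x,y)$, then one of $a,b$ is outside $K_-\cup K_+$, and $(a,b)\in L_{\TPP}$. By the same symmetry let it be $a$. Then $u\neq x$, as otherwise $a$ would lie between two elements of $K_-$. In $\tau_a$, the variable $a$ is a proper part of every element of $K_+$. Choose $k\in K_+$ with $k\le b$. Then $(a,k)\notin\nP$, so $(a,b)\notin\nN$, and hence $(u,v)\notin\nN$. This proves \eqref{eq:Nsafe}.

\subsection*{The case $\alpha\in\PE$: condition (iii)}

No pair of $D'$ lies within $B$. If $K_+$ has a least element, this is because $B\times B\subseteq O_0$. Otherwise $\alpha=\EQ$ and $K=\{x,y\}$. Such a pair would then have an end $v\in B\setminus K$, with $(k,v)\in\nO$ for some $k\in K$. But $\tau_v$ has $P(k,v)$.

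Suppose $(z,v)\in O\cap D'$. Then $(z,v)\notin O_0$, so by (b4) we may assume $v\in B$, and hence $z\notin B$. We have $z\notin K_-$, for otherwise $\alpha\ne\EQ$, $z=x$ and $y<v$, and $\tau_v$ would violate the constraint on $xv$. Now $(z,k)\in\nO$ for some $k\in K_+$. So in $\tau_z$ the variable $z$ overlaps no element of $K_-\cup K_+$. Consequently
\begin{equation}\label{eq:noO}
(z,w)\notin O_0\quad\text{for all }w\in A\cup\{v\}.
\end{equation}
We examine the three terms in the definition of $O$.

\emph{First term.} There is $(c,d)\in C$ with $cPz$ and $dPv$ whose constraint in $\Gamma[x\alpha y]$ excludes $\EC$. Then $c\notin B$ and $c\le z$, and $c\notin A$ by \eqref{eq:noO}. So $cd\neq xy$ and $(c,d)\in L_{\EC}$. If $C_0(c,d)$, then $O_0(z,d)$. This contradicts \eqref{eq:noO}, since $d\le v$ or $d\in A$.

Hence, by (b3), $d\in B$ and $C_0(c,k)$ for some $k\in K_-$. So in $\tau_c$ the variable $c$ is connected to every element of $K_+$. If $d\le v$, then $(c,d)\in\nO\cap L_{\EC}$, so $(c,k')\in\nC$ for some $k'\in K_+$, a contradiction. Otherwise $d\in A\cap B$, so $\alpha=\EQ$ and $d\in K$. As $c\le z$, we have $(c,k')\in\nO$ for some $k'\in K$. So $\tau_c$ labels $(c,d)$ by $\EC$, contradicting $(c,d)\in L_{\EC}$.

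\emph{Second term.} There is $u$ with $C(z,u)$ and $N(u,v)$. We may assume $C_0(z,u)$. Indeed, otherwise (b3) gives $u\in B$ and some $k\in K_-$ with $C_0(z,k)$; then $N(k,v)$ holds, and we replace $u$ by $k$. Now $(u,v)\in C_0\nO\subseteq\nN$. By \eqref{eq:Nsafe}, $(u,v)=(x,y)$ and $\alpha=\NTPP$. But then $\tau_z$ has $O(z,y)$ by (S3), a contradiction.

\emph{Third term.} There is $u$ with $N(u,z)$ and $C(u,v)$. As $z\notin B$, we have $u\notin B$ and $N_0(u,z)$. By (b3), $C_0(u,w)$ for some $w\in K_-\cup\{v\}$. Then $O_0(z,w)$ by (S3), contradicting \eqref{eq:noO}.

Thus (iii) holds, and $\Gamma[x\alpha y]$ is consistent. \qed

\end{document}
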